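# ON THE NUMBER OF EXACT INNER SOLVES NEEDED TO COMPUTE PAGERANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner-outer iteration of Gleich, Gray, Greif, and Lau computes PageRank with damping factor $\alpha$ by solving systems with a smaller factor $\beta$. Each exact inner solve contracts the error by $(\alpha-\beta)/(1-\beta)$. We ask how much such a solve can achieve at best. Put $\kappa=(1-\beta)/(1-\alpha)$ and $\rho=(\alpha-\beta)/(1-\alpha\beta)$. For methods that only form linear combinations of the teleportation vector and earlier results, the least 1-norm error that $k$ solves can guarantee on all graphs is $\alpha\rho^k(1+\beta k/\kappa^3)^{1/2}$, up to absolute constant factors. Varying the inner damping factor below $\beta$ does not help, and a short stationary iteration attains the bound. For $\kappa\ge2$, we also show that every deterministic algorithm, however nonlinear, needs $\Omega(\kappa\log(1/\tau)/\log\kappa)$ solves to guarantee error $\tau\le1/4$ on weighted graphs of unrestricted size. Our iteration is within a factor $O(\log\kappa)$ of this. The results count inner solves, not the work spent inside them.

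**Key words.** PageRank, inner-outer iterations, damping factor, rational Krylov methods, lower bounds, Wiener algebra

**AMS subject classifications.** 65F10, 65C40, 65Y20, 41A20

## 1. Introduction.

The PageRank vector [13] solves a linear system whose difficulty is governed by a damping factor $\alpha$. Gleich, Gray, Greif, and Lau [8] proposed to reach it through a sequence of similar systems with a smaller factor $\beta$. They proved that, when these inner systems are solved exactly, their outer iteration contracts the 1-norm of the error by $\theta=(\alpha-\beta)/(1-\beta)$ on every graph.

That iteration is a reduction from one damping factor to another, and we ask whether it is the best one. Suppose that a solver for the factor $\beta$ is available, perhaps through a stored factorization. How many times must it be called to obtain PageRank with factor $\alpha$? Write

$$\kappa=\frac{1-\beta}{1-\alpha},\qquad \rho=\frac{\alpha-\beta}{1-\alpha\beta}=\frac{\kappa-1}{\kappa+\beta}<\frac{\kappa-1}{\kappa}=\theta .$$

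We first consider *span methods*, which only form linear combinations of the teleportation vector and of earlier results. This class contains the preconditioned Krylov solvers. We prove that the optimal worst-case error after $k$ exact solves is

$$\alpha\rho^k\sqrt{1+\beta k/\kappa^3} \tag{1.1}$$

up to absolute constant factors, uniformly in $\alpha$, $\beta$, and $k$. For fixed $\alpha$ and $\beta$ we also determine the leading constant within a factor $4/\pi$. The lower bound holds on an unweighted graph with uniform teleportation, even if the inner damping factor is chosen adaptively in $[0,\beta]$. The upper bound is attained by an over-relaxed outer iteration followed by two running averages. As $\alpha\to1$, its asymptotic rate per solve is $1+\beta$ times that of the original iteration.

We then allow arbitrary deterministic algorithms, which may exploit the nonnegativity of the link matrix. On weighted graphs of unrestricted size, and for $\kappa\ge2$, they can save at most a further factor $O(\log\kappa)$ in the number of solves. We do not know whether this last saving is achievable.

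Section 2 defines the model and reviews earlier work. Section 3 presents the iteration, and section 4 proves its optimality among span methods. Section 5 treats general deterministic algorithms. Section 6 evaluates the bounds for common parameters, and section 7 concludes.

## 2. The problem of changing the damping factor.

Let $P$ be column stochastic, let $\mathbf v$ be a probability vector, and fix $0<\beta<\alpha<1$. Put $\delta=1-\alpha$. The PageRank vector $\mathbf x$ is the solution of

$$(I-\alpha P)\mathbf x=\delta\mathbf v .$$

In its $i$th *call*, an algorithm chooses a number $\beta_i\in[0,\beta]$ and a vector $\mathbf f$, and it receives

$$\mathbf w=(I-\beta_iP)^{-1}\mathbf f\qquad\text{and}\qquad P\mathbf w. \tag{2.1}$$

If $\beta_i>0$, the second vector is simply $(\mathbf w-\mathbf f)/\beta_i$. If $\beta_i=0$, the call is a matrix-vector product. The outer iteration of [8],

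$$(I-\beta P)\mathbf x_{k+1}=(\alpha-\beta)P\mathbf x_k+\delta\mathbf v, \tag{2.2}$$

can be carried out with one call per step.

In a span method, every $\mathbf f$ and the output are linear combinations of $\mathbf v$ and of vectors already received. The coefficients and the numbers $\beta_i$ may be random and may depend on $P$ in any way. GMRES and BiCG-STAB with the preconditioner $I-\beta P$, started from a multiple of $\mathbf v$, are examples. The *worst-case error* of a method is the supremum of its 1-norm error over all dimensions and all $P$ and $\mathbf v$.

The inner-outer scheme has been analyzed further in [1] and extended by extra power steps and relaxation parameters; see, for example, [10, 18]. The number $\rho$ itself comes from classical theory. The eigenvalues of the iteration matrix of (2.2) lie in a disk that is not centered at the origin, and $\rho$ is the optimal semi-iterative convergence factor of that disk [6]. This theory does not give 1-norm bounds independent of the dimension. Extrapolating a resolvent step is also familiar from proximal and temporal difference methods [2].

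Square-root growth of the powers of a Möbius map is known in the Wiener algebra [7] and for rational time-stepping schemes [3]. Closest to section 4.4 is the work of Szehr and Zarouf [17] on Schäffer's conjecture. They multiply such powers by $1-z^2$ to make all Fourier coefficients $O(k^{-1/2})$, and they use the result as a dual test function. We borrow this device and make it uniform in both damping factors.

As for lower bounds, span methods that use only products with a stochastic matrix cannot improve on the factor $\alpha$ [9]. Bounds for unrestricted matrix-vector algorithms are known for general, symmetric, and normal matrices [4, 5, 12, 14]. They rely on rotating the hard instance, which destroys nonnegativity. We know of no earlier determination of the optimal 1-norm error for the calls (2.1), and of no earlier lower bound for unrestricted algorithms that make such calls on stochastic matrices.

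## 3. An over-relaxed outer iteration.

Iteration (2.2) adds the preconditioned residual to the current iterate. We lengthen this step by a factor $\omega$:

$$\mathbf x_{k+1}=\mathbf x_k+\omega(I-\beta P)^{-1}\big(\delta\mathbf v-(I-\alpha P)\mathbf x_k\big),\qquad \omega=\frac{1-\beta^2}{1-\alpha\beta}. \tag{3.1}$$

The reason for this choice is the identity

$$1-\omega\,\frac{1-\alpha z}{1-\beta z}=\rho\, b(z),\qquad b(z)=\frac{z-\beta}{1-\beta z}.$$

Thus the iteration matrix is $\rho\,b(P)$. The function $b$ has modulus one on the unit circle, with $b(\alpha)=\rho$ and $b(1/\alpha)=1/\rho$. However, $\|b(P)\|_1$ can be arbitrarily close to $1+2\beta$, so a single step need not be a contraction.

We average the iterates twice:

$$\mathbf y_k=\rho^2\mathbf y_{k-1}+(1-\rho^2)\mathbf x_k,\qquad \mathbf u_k=\rho^2\mathbf u_{k-1}+(1-\rho^2)\mathbf y_k. \tag{3.2}$$

The starting vectors are $\mathbf x_0=\mathbf y_0=\mathbf u_0=\delta\mathbf v$, and the output is $\mathbf u_k$.

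**Algorithm 1.** Over-relaxed outer iteration with averaging.

```
Input: a solver for I − βP, and α, β, v, k
Output: u
1: x ← (1−α)v;  y ← x;  u ← x
2: for i = 1, ..., k
3:     solve (I − βP)w = (1−α)v + ((α−β)/β)x
4:     x ← ωw − (ρ/β)x
5:     y ← ρ²y + (1−ρ²)x
6:     u ← ρ²u + (1−ρ²)y
7: end for
```

Lines 3 and 4 are (3.1), rearranged so that no separate product with $P$ is needed. Lines 5 and 6 are (3.2). The right-hand side in line 3 is not required to be nonnegative. If the solver accepts only probability vectors, one can add a multiple of the vector $\mathbf 1$ of ones and rescale, at the price of one extra call in total.

## 4. Convergence analysis and optimality.

For a function $g(z)=\sum_jg_jz^j$ on the unit circle, let $\|g\|=\sum_j|g_j|$ be its Wiener norm. This norm is submultiplicative. If $g$ contains no negative powers, then $\|g(P)\|_1\le\|g\|$. Throughout this section,

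$$\nu=\beta k/\kappa^3 .$$

**4.1. Reduction to a scalar problem.** By induction on $k$, the output of a span method after $k$ calls is $p(P)q(P)^{-1}\mathbf v$, where $q(z)=\prod_{i\le k}(1-\beta_iz)$ and $\deg p\le k$. Its error is $e(P)\mathbf v$, where

$$e(z)=\frac{\delta}{1-\alpha z}-\frac{p(z)}{q(z)}. \tag{4.1}$$

These *error functions* are exactly the functions $N(z)/((1-\alpha z)q(z))$ with $\deg N\le k+1$ and $N(1/\alpha)=\delta q(1/\alpha)$. Let $E_k$ be the least Wiener norm of an error function with $\beta_1=\dots=\beta_k=\beta$.

The following lemma identifies $E_k$ as the optimal error and shows that varying the inner damping factor gains nothing in the worst case. The latter fact is related to Smith's improvement theorem for Descartes systems [15].

LEMMA 4.1. *Some span method with $k$ calls has worst-case error at most $E_k$. Conversely, for every $\varepsilon>0$ there is an unweighted graph on which, with uniform $\mathbf v$, every span method with $k$ calls has error at least $(1-\varepsilon)E_k$.*

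*Proof.* Every $p(z)/(1-\beta z)^k$ with $\deg p\le k$ is a polynomial of degree at most $k$ in $(1-\beta z)^{-1}$. It can therefore be applied with $k$ calls, which proves the first claim.

Now let $e$ be an error function for arbitrary $\beta_i\in[0,\beta]$, and put

$$m_i(z)=\frac{\alpha-\beta}{\alpha-\beta_i}\cdot\frac{1-\beta_iz}{1-\beta z}.$$

Since $m_i(1/\alpha)=1$, the product $e\prod_im_i$ is an error function for the constant choice $\beta$. The coefficients of $m_i$ are nonnegative, so $\|m_i\|=m_i(1)\le1$. Hence $\|e\|\ge E_k$.

Take a path $1\to2\to\dots\to n$ with a loop at $n$, and add $M$ pages that link only to page $1$. If $\mathbf v'$ is uniform on these $M$ pages, then $\|e(P)\mathbf v'\|_1\ge\sum_{j<n}|e_j|$. The uniform vector on the whole graph satisfies $\|\mathbf v-\mathbf v'\|_1\le2n/M$. Therefore

$$\|e(P)\mathbf v\|_1\ge\Big(1-\frac{2n}M\Big)\|e\|-\sum_{j\ge n}|e_j|.$$

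We have $\|N\|\le2^{k+1}\|e\|$, and the coefficients of $1/((1-\alpha z)q(z))$ are dominated by those of $(1-\alpha z)^{-k-1}$. So the last sum is $o(1)\|e\|$ as $n\to\infty$, uniformly over all error functions. Choose first $n$ and then $M$ large. $\square$

For (2.2) with $\mathbf x_0=\mathbf v$, the error function is

$$\frac{\alpha(z-1)}{1-\alpha z}\left(\frac{(\alpha-\beta)z}{1-\beta z}\right)^k .$$

Its values on the unit circle near $z=1$ show that $\theta$ is the true worst-case convergence factor of that iteration.

**4.2. Fourier coefficients of Möbius powers.** Write $z=e^{it}$ and $b(z)=e^{i\psi(t)}$. Primes denote derivatives in $t$, and $\|\cdot\|_2$ is the $L^2$ norm for the measure $dt/2\pi$. Put $d_a=|1-az|$, so that $d_a^2=(1-a)^2+a|1-z|^2$. Direct calculation gives

$$\psi'=\frac{1-\beta^2}{d_\beta^2},\qquad \psi'(0)-\psi'=\frac{\beta(1+\beta)}{1-\beta}\,\frac{|1-z|^2}{d_\beta^2}, \tag{4.2}$$

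and

$$|\psi''|=|H|^2,\qquad H(z)=\frac{\sqrt{\beta(1-\beta^2)(1-z^2)}}{(1-\beta z)^2}. \tag{4.3}$$

We also use the elementary bounds

$$d_\alpha\ge\max(\delta,|\sin t|),\qquad |1-z|\le\frac{2d_\alpha}{1+\alpha},\qquad d_\beta\le\kappa d_\alpha,\qquad \|1/d_\alpha\|_2^2=\frac1{1-\alpha^2}\le\frac1\delta. \tag{4.4}$$

Part (a) of the next lemma is a form of the Carlson–Beurling inequality, and part (b) is a weighted van der Corput estimate.

LEMMA 4.2. *Let $g$ be smooth on the unit circle, and let $c_j$ be the Fourier coefficients of $b^kg$.*

(a) *Let $c$ be real and $0<A\le B$. If $\|g\|_2\le A$ and $\|g'+ik(\psi'-c)g\|_2\le B$, then $\|b^kg\|\le3\sqrt{AB}$.*

(b) *If $k\ge1$, and $g$ has real Fourier coefficients and vanishes at $z=\pm1$, then*

$$\max_j|c_j|\le\frac8{\pi\sqrt k}\int_0^\pi\frac{|g'|}{|H|}\,dt.$$

*Proof.* For (a), Parseval's identity gives $\sum|c_j|^2\le A^2$ and $\sum(j-kc)^2|c_j|^2\le B^2$. With $L=B/A\ge1$, the Cauchy–Schwarz inequality yields

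$$\Big(\sum_j|c_j|\Big)^2\le2B^2\sum_j\frac1{L^2+(j-kc)^2}\le2B^2\,\frac{\pi+1}L\le9AB.$$

For (b), the derivative of $|\psi''|$ on $(0,\pi)$ has the sign of $2\beta\cos^2t+(1+\beta^2)\cos t-4\beta$. This changes sign once, so $|\psi''|$ increases up to a point $t_0$ and then decreases. Put

$$F(t)=\int_{t_0}^te^{i(k\psi(s)-js)}\,ds .$$

Van der Corput's lemma [16, Chapter VIII, section 1.2] states that $|\int e^{i\phi}|\le8\lambda^{-1/2}$ over any interval on which $|\phi''|\ge\lambda$. Hence $|F(t)|\le8/(\sqrt k\,|H|)$, with $H$ evaluated at $e^{it}$. Integration by parts gives

$$c_j=\frac1\pi\operatorname{Re}\int_0^\pi F'g\,dt=-\frac1\pi\operatorname{Re}\int_0^\pi Fg'\,dt,$$

and the claim follows. $\square$

**4.3. Convergence of the iteration.** Repeated multiplication by $b$ spreads a coefficient sequence out, because $\psi'$ is not constant. The averages (3.2) concentrate the error near $t=0$, where $\psi'$ is stationary, and this limits the spreading.

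THEOREM 4.3. *For every column stochastic $P$, every probability vector $\mathbf v$, and every $k\ge0$, Algorithm 1 with exact solves satisfies*

$$\|\mathbf x-\mathbf u_k\|_1\le29\,\alpha\rho^k\sqrt{1+\nu}.$$

*The same bound holds for $E_k$.*

*Proof.* The initial error function is $e^{(0)}(z)=\alpha\delta z/(1-\alpha z)$, whose norm is $\alpha$. The error function of $\mathbf x_k$ is $(\rho b)^ke^{(0)}$. Define

$$\Phi=\frac{1-\rho^2}{1-\rho/b}=\frac{1-\alpha^2}{1-\alpha\beta}\cdot\frac{z-\beta}{z-\alpha}.$$

Expansion in powers of $1/z$ gives $\|\Phi\|=(1+\alpha)(1-\beta)/(1-\alpha\beta)\le2$. Solving the recurrences (3.2), we find that the error functions of $\mathbf y_k$ and $\mathbf u_k$ are $e^{(0)}$ times

$$\Phi(\rho b)^k+\rho^{2k}(1-\Phi)\qquad\text{and}\qquad \Phi^2(\rho b)^k+\rho^{2k}\big[1-\Phi^2+k(1-\rho^2)(1-\Phi)\big],$$

respectively. Since $k\rho^k(1-\rho^2)\le1$, the term containing the bracket has norm at most $8\rho^k$. It remains to show that

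$$\|b^kg\|\le21\sqrt{1+\nu},\qquad\text{where } g=\frac{\delta\,\Phi^2}{1-\alpha z}.$$

On the unit circle, $|\Phi|\le2$ and $|\Phi'|=(1-\alpha^2)\rho/d_\alpha^2\le2/d_\alpha$. Consequently $|g|\le4\delta/d_\alpha$ and $|g'|\le12/d_\alpha$. By (4.2), (4.4), and $\delta/(1-\alpha\beta)\le1/\kappa$,

$$|\psi'-\psi'(0)|\,|g|=\frac{\beta(1+\beta)}{\kappa}\Big(\frac{1-\alpha^2}{1-\alpha\beta}\Big)^2\frac{|1-z|^2}{d_\alpha^3}\le\frac{8\beta}{\kappa^3d_\alpha}.$$

So Lemma 4.2(a) applies with $c=\psi'(0)$, $A=4\sqrt\delta$, and $B=(12+8\nu)/\sqrt\delta$. It gives $\|b^kg\|\le3\sqrt{48+32\nu}\le21\sqrt{1+\nu}$. $\square$

The iteration tolerates small errors in the solves. Hardy's inequality states that $\sum_{j\ge1}|g_j|$ is at most $\pi$ times the mean of $|g'|$ when $g$ is analytic on the closed disk [19, Chapter VII]. It gives $\|b^j\|\le1+\pi j$. Suppose that every $\mathbf w$ in line 3 has 1-norm error at most $\eta$. Then every $\mathbf x_k$, and hence every $\mathbf u_k$, changes by at most

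$$\omega\eta\sum_{j\ge0}(1+\pi j)\rho^j\le2\pi\kappa^2\eta .$$

**4.4. A matching lower bound.** Let $h$ be analytic on the closed unit disk, and put $s(z)=z\,b(z)^kh(z)$. Let $f=p/(1-\beta z)^k$ with $\deg p\le k$. Then $s(z)f(1/z)/z$ has no pole in the disk, so $\sum_js_jf_j=0$ by Cauchy's theorem. In view of (4.1), every error function for the constant choice $\beta$ satisfies $\sum_js_je_j=\delta s(\alpha)$. Therefore

$$E_k\ge\frac{\alpha\delta\rho^k\,|h(\alpha)|}{\max_j|(b^kh)_j|}. \tag{4.5}$$

Two choices of $h$ give the two regimes in (1.1).

THEOREM 4.4. *For all $0<\beta<\alpha<1$ and $k\ge0$,*

$$E_k\ge\alpha\rho^k\max\Big(\frac12,\frac{\sqrt\nu}{572}\Big)\ge\frac1{573}\,\alpha\rho^k\sqrt{1+\nu}.$$

*Proof.* First take $h=(1-\alpha z)^{-2}$. Every coefficient of $b^kh$ is bounded by the mean of $|h|$, which is $1/(1-\alpha^2)$. Hence (4.5) gives $E_k\ge\alpha\rho^k/(1+\alpha)$.

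Next let $k\ge1$ and $h=(1-z^2)(1-\alpha z)^{-3}$. Then $h(\alpha)\ge1/(4\delta^2)$. By (4.3) and (4.4),

$$|h'|\le\frac8{d_\alpha^3},\qquad \frac1{|H|}\le\frac{\kappa^2d_\alpha^2}{\sqrt{\beta\kappa\delta}\,\sqrt{2\sin t}}\qquad(0<t<\pi).$$

On $[0,\pi/2]$ we use $\sin t\ge2t/\pi$, and on $[\pi/2,\pi]$ we use $d_\alpha\ge1$ and symmetry. This gives

$$\int_0^\pi\frac{dt}{d_\alpha\sqrt{2\sin t}}\le\frac\pi{2\sqrt2}\Big(\int_0^1\frac{du}{\max(\delta,u)\sqrt u}+2\Big)\le\frac7{\sqrt\delta}.$$

By Lemma 4.2(b), every coefficient of $b^kh$ has modulus at most

$$\frac{448}\pi\cdot\frac{\kappa^2}{\delta\sqrt{k\beta\kappa}}\le\frac{143}{\delta\sqrt\nu}.$$

Substitution into (4.5) gives $E_k\ge\alpha\rho^k\sqrt\nu/572$. $\square$

Lemma 4.1 and Theorems 4.3 and 4.4 together prove (1.1). In particular, for fixed $\alpha$ and $\beta$, the least number of calls with which a span method guarantees error $\tau$ is

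$$\frac{\log(1/\tau)+\frac12\log\log(1/\tau)}{\log(1/\rho)}+O(1)\qquad(\tau\to0).$$

**4.5. The leading constant.** The constants above are crude, because we wanted them to be uniform. For fixed damping factors we can be much more precise.

LEMMA 4.5. *Let $g$ be smooth, have real Fourier coefficients, and vanish near $z=\pm1$. Let $c_j$ be the coefficients of $b^kg$. Then, as $k\to\infty$,*

$$\limsup\sqrt k\,\max_j|c_j|\le\sqrt{\frac2\pi}\,\max\Big|\frac gH\Big|,\qquad \frac{\|b^kg\|}{\sqrt k}\to\Big(\frac2\pi\Big)^{3/2}\int_0^\pi|gH|\,dt.$$

*Proof.* The function $\psi'$ is strictly decreasing on $[0,\pi]$. Choose a compact interval $J\subset(\psi'(\pi),\psi'(0))$ whose interior contains the image of the support of $g$. For $j/k\notin J$, two integrations by parts give $c_j=O((k+|j|)^{-2})$, and these terms are negligible.

For $j/k=\psi'(t_j)\in J$, put $z_j=e^{it_j}$ and $\phi_j=k\psi(t_j)-jt_j$. The stationary phase formula [11, Theorem 7.7.5] gives, uniformly in $j$,

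$$c_j=\sqrt{\frac2{\pi k}}\;\frac{\operatorname{Re}\big(g(z_j)e^{i(\phi_j-\pi/4)}\big)}{|H(z_j)|}+O(k^{-3/2}).$$

This proves the first claim.

As a function of a real variable $j$, the phase $\phi_j$ has second derivative $1/(k|H(z_j)|^2)$, which is of exact order $1/k$. By van der Corput's estimate for sums [19, Chapter V, section 4], $\sum e^{im\phi_j}=O(\sqrt k)$ for each integer $m\ne0$, when $j/k$ ranges over any subinterval of $J$. Hence the phases are equidistributed modulo $2\pi$ on every such subinterval. The mean of $|\cos|$ is $2/\pi$, and the points $t_j$ have density $k|H|^2$. Summing $|c_j|$ over short subintervals gives the second claim. $\square$

THEOREM 4.6. *Fix $0<\beta<\alpha<1$, and put*

$$C=\alpha\delta H(\alpha)=\frac{\alpha(1-\alpha)\sqrt{\beta(1-\alpha^2)(1-\beta^2)}}{(1-\alpha\beta)^2}.$$

*Then*

$$\sqrt{\frac\pi2}\;C\le\liminf_{k\to\infty}\frac{E_k}{\rho^k\sqrt k}\le\limsup_{k\to\infty}\frac{E_k}{\rho^k\sqrt k}\le\sqrt{\frac8\pi}\;C.$$

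*Proof.* Let $0\le\chi\le1$ be a smooth even function of $t$ with $\chi'=O(1/\varepsilon)$. Take it to vanish within distance $\varepsilon$ of $0$ and $\pi$, and to equal $1$ beyond distance $2\varepsilon$.

For the lower bound, fix $0<r<1$ and put

$$h=H\cdot\Big(\frac{(1+r)(1-z^2)}{2(1-rz^2)}\Big)^{1/2}.$$

This function is analytic on the closed disk, vanishes at $\pm1$, and satisfies $|h|\le|H|$ on the circle. The derivative of $(1-\chi)h$ is bounded independently of $\varepsilon$. By Lemma 4.2(b), the coefficients of $b^k(1-\chi)h$ are therefore $O(\sqrt{\varepsilon/k})$. Applying Lemma 4.5 to $\chi h$ and letting $\varepsilon\to0$, we get

$$\limsup\sqrt k\,\max_j|(b^kh)_j|\le\sqrt{2/\pi}.$$

Now use (4.5) and let $r\to1$.

For the upper bound, fix a real polynomial $\varphi$ with $\varphi(\rho)\neq0$, and put $g=e^{(0)}\varphi(1/b)/\varphi(\rho)$. For $k\ge\deg\varphi$, the function $\rho^kb^kg$ is an error function. Apply Lemma 4.2(a) to the two pieces of $(1-\chi)g$, with $c=\psi'(0)$ and $c=\psi'(\pi)$. On each piece $\psi'-c=O(\varepsilon^2)$, so $\|b^k(1-\chi)g\|=O(\sqrt{1+k\varepsilon^3})$.

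We apply Lemma 4.5 to $\chi g$ and let $\varepsilon\to0$. Since $|\varphi(1/b)|=|\varphi(b)|$ on the circle,

$$\limsup\frac{E_k}{\rho^k\sqrt k}\le\Big(\frac2\pi\Big)^{3/2}\frac{\alpha\delta}{|\varphi(b(\alpha))|}\int_0^\pi\frac{|\varphi(b)H|}{d_\alpha}\,dt.$$

Polynomials in $b$ are dense in the Hardy space $H^1$. We may thus let $\varphi(b)$ tend in that space to $1/((1-\alpha z)H)$, which has real coefficients. The integral then tends to $\pi/(1-\alpha^2)$, and $\varphi(b(\alpha))$ tends to $1/((1-\alpha^2)H(\alpha))$. The right-hand side tends to $\sqrt{8/\pi}\,C$. $\square$

## 5. Arbitrary deterministic algorithms.

Paths are hard only for span methods. A single exact solve from the first page of a path returns the values $1,\beta,\beta^2,\dots$, which reveal the order of the pages. A general lower bound must stop a solve from seeing arbitrarily far into the graph.

We use a resisting oracle in the sense of [12]. The hidden information is a sign pattern that travels through groups of pages. A rarely used shortcut carries the opposite pattern. The two contributions cancel exactly at the damping factor of the current call, while most of the pattern survives at the factor $\alpha$.

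In this section an algorithm knows $\alpha$, $\beta$, and $\mathbf v$, and it learns about $P$ only through calls. It may choose any real vectors $\mathbf f$ and process the answers in any way. It may also make calls with $P^T$ in place of $P$.

THEOREM 5.1. *Let $k,\ell\ge1$ be integers, let $\varepsilon>0$, and put*

$$\lambda_\ell=\frac{\alpha(\alpha^\ell-\beta^\ell)}{1+\beta^\ell}.$$

*There are a dimension and a probability vector $\mathbf v$ such that every deterministic algorithm making at most $k$ calls has 1-norm error at least $(1-\varepsilon)\alpha\lambda_\ell^k$ on some column stochastic $P$.*

*Proof.* We may assume that exactly $k$ calls are made. Let $m>k+1$ be a large even integer, and put

$$\mu=1-\frac{k+1}m,\qquad d=\ell+1,\qquad p=\frac{\beta^\ell}{1+\beta^\ell}.$$

*The matrices.* Consider a chain $W$ on the nodes $0,\dots,kd+1$. For $1\le i\le k$, node $(i-1)d$ moves to the next node with probability $1-p$, and takes a shortcut to node $id$ with probability $p$. The last node is absorbing. Every other node moves to the next one.

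Let $S$ agree with $\mu W$ except on the shortcuts, where

$$S_{id,(i-1)d}=-(1-p)\mu^d\beta_i^\ell.$$

Since $(1-p)\beta^\ell=p$, we have $|S|\le\mu W$ entrywise.

Replace each node $a$ by a group of $m$ pages. Give the group a vector $\mathbf g_a\in[-1,1]^m$ that is orthogonal to $\mathbf 1$ and has at least $\mu m$ entries equal to $\pm1$. Such a vector can also be made orthogonal to any $k$ prescribed vectors: take a vertex of the section of the cube defined by these $k+1$ equations.

Let column $a$ of $U$ equal $\mathbf g_a$ on group $a$ and zero elsewhere. With $U^+=(U^TU)^{-1}U^T$, define

$$P=P_0+USU^+,\qquad P_0=W\otimes\frac{\mathbf 1\mathbf 1^T}m.$$

This matrix is nonnegative, because $\mathbf g_a^T\mathbf g_a\ge\mu m$ and $|S|\le\mu W$. Its columns sum to one, because $\mathbf 1^T\mathbf g_a=0$. Moreover, $P_0U=0$ and $U^+P_0=0$, so

$$P^j=P_0^j+US^jU^+\qquad(j\ge1). \tag{5.1}$$

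The entry of $(I-zS)^{-1}$ from node $(i-1)d$ to node $id$ is

$$T_i(z)=(1-p)\mu^dz\,(z^\ell-\beta_i^\ell).$$

Thus $T_i(\beta_i)=0$ and $T_i(\alpha)\ge\mu^d\lambda_\ell$.

*The adversary.* Let $\mathbf g_0$ have entries $\pm1$. Let $\mathbf v$ equal $(\mathbf 1+\mathbf g_0)/m$ on group $0$ and vanish elsewhere. When the $i$th call is made, its damping factor $\beta_i$ fixes the $i$th shortcut of $S$. The adversary then fixes $\mathbf g_a$ for $(i-1)d<a\le id$. It takes each of these orthogonal to the restrictions to group $a$ of the first $i$ right-hand sides. The vector of the last group is chosen at the end, orthogonal to the restrictions of all $k$ right-hand sides.

We check that the $i$th answer does not depend on later choices. If $\mathbf f$ is the $i$th right-hand side, then $\boldsymbol\xi=U^+\mathbf f$ is supported on the nodes $a\le(i-1)d$. Every route from these nodes to a node $a\ge id$ passes through both $(i-1)d$ and $id$. Since $T_i(\beta_i)=0$, the vector $(I-\beta_iS)^{-1}\boldsymbol\xi$ vanishes for $a\ge id$, and its product with $S$ vanishes for $a>id$. By (5.1), both vectors in (2.1) are determined by the choices already made.

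For a transposed call, $U^T\mathbf f$ is supported on $a\le(i-1)d$, and $S^T$ preserves this property. So the same conclusion holds.

*The error.* The last vector $\mathbf g_{kd+1}$ may be replaced by its negative without changing any answer. By (5.1), the PageRank vector on the last group is a fixed multiple of $\mathbf 1$ plus $\zeta\,\mathbf g_{kd+1}/m$, where

$$\zeta=\frac{\delta\alpha\mu}{1-\alpha\mu}\prod_{i=1}^kT_i(\alpha)\ge\frac{\delta\,\mu^{kd+1}}{1-\alpha\mu}\,\alpha\lambda_\ell^k.$$

The two possible PageRank vectors are at distance at least $2\mu\zeta$. Hence the output is at distance at least $\mu\zeta$ from one of them. Since $\mu\to1$ as $m\to\infty$, the claim follows. $\square$

Choosing $\ell$ so that the shortcut is taken with probability at most $1/(2\kappa)$ gives a bound on the number of calls.

COROLLARY 5.2. *Let $\kappa\ge2$ and $0<\tau\le1/4$. A deterministic algorithm that guarantees 1-norm error at most $\tau$ for all $P$ and $\mathbf v$, in all dimensions, needs at least*

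$$\frac{\kappa\log(1/\tau)}{34\log\kappa}$$

*calls in the worst case. Algorithm 1 needs $O(\kappa\log(1/\tau))$ calls.*

*Proof.* Since $\kappa\ge2$, we have

$$\alpha\ge\frac12,\qquad \log\frac1\alpha\le2\delta,\qquad \log\frac\alpha\beta\ge\alpha-\beta\ge\frac{1-\beta}2 .$$

Take $\ell=\lceil\log(2\kappa)/\log(\alpha/\beta)\rceil$. Then $\beta^\ell\le\alpha^\ell/(2\kappa)$, so $\lambda_\ell\ge\alpha^{\ell+1}(1-1/\kappa)$ and

$$\log\frac1{\lambda_\ell}\le\frac{6+4\log(2\kappa)}\kappa\le\frac{17\log\kappa}\kappa.$$

Theorem 5.1 forces $\alpha\lambda_\ell^k\le\tau$, and $\log(\alpha/\tau)\ge\frac12\log(1/\tau)$. This proves the lower bound. The upper bound follows from Theorem 4.3, because $\rho\le e^{-1/\kappa}$ and $\nu\le k/\kappa$. $\square$

## 6. Numerical values of the bounds.

Table 6.1 evaluates the convergence factors for some common damping factors. The entries come from the formulas above and are not experimental results.

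TABLE 6.1. *Worst-case factors per exact solve: $\theta$ for (2.2), $\rho$ for the best span method, and the lower bound of Theorem 5.1 for deterministic algorithms.*

| $\alpha$ | $\beta$ | $\theta$ | $\rho$ | $\log\rho/\log\theta$ | $\max_\ell\lambda_\ell$ |
|---|---|---|---|---|---|
| 0.85 | 0.50 | 0.7000 | 0.6087 | 1.39 | 0.370 |
| 0.99 | 0.50 | 0.9800 | 0.9703 | 1.49 | 0.908 |
| 0.99 | 0.85 | 0.9333 | 0.8833 | 1.80 | 0.745 |
| 0.999 | 0.85 | 0.9933 | 0.9877 | 1.84 | 0.958 |

The fifth column is the asymptotic factor by which Algorithm 1 reduces the number of solves. As $\alpha\to1$, one exact solve in (2.2) achieves as much as $1/(1-\beta)$ power steps. In the best span method it achieves as much as $(1+\beta)/(1-\beta)$ power steps. For the choice $\beta=1/2$ made in [8], these values are two and three.

This gain requires an inner solver that is cheaper than the equivalent power steps. If the inner systems are solved by Richardson iteration, then the output after $N$ matrix-vector products is a polynomial of degree at most $N$ in $P$, applied to $\mathbf v$. On a long path with $\mathbf v$ on the first page, its error is at least $\alpha^{N+1}$, whatever the outer iteration.

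## 7. Conclusions.

We have determined, up to absolute constant factors, the least worst-case error with which span methods can compute PageRank from $k$ exact solves at a smaller damping factor. The original outer iteration is not optimal in this model, but over-relaxation and two running averages make it so. Choosing the inner damping factor dynamically below $\beta$ brings no worst-case gain. The square-root factor in (1.1) cannot be removed, although it matters only after about $\kappa^3/\beta$ solves.

For arbitrary deterministic algorithms, our bounds on the number of solves differ by a factor $O(\log\kappa)$. It remains open whether nonlinear processing of exact solves can gain this factor on all graphs. Our lower bounds do not cover randomized algorithms outside the class of span methods, and they do not address graphs of bounded size.
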